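# The Pass@K Hierarchy: Which Objectives Solve Harder Reinforcement Learning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Pass@$k$ policy optimization (PKPO) has been reported to make progress where expected-reward training stalls. On a single task, however, its gradient is a nonnegative multiple of the pass@1 gradient. It has been unclear whether it achieves anything that a better architecture, optimizer or regularizer could not. We prove that it does. For every fixed $k\ge2$ there are problems on which PKPO with a plain Gaussian policy raises the pass@1 to nearly one in polynomial time, while every algorithm that scores fewer than $k$ samples per task needs exponentially many tasks. Training on the pass@$j$ for $j<k$, with any architecture and group size, needs exponential resources or exponentially precise gradients. For polynomially large $k$, the separation from pass@1 training holds even when the gradient errors are independent Gaussian noise.

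We then give a necessary and sufficient condition for one family of objectives to be as powerful as a given monotone objective, for binary or continuous rewards. If the family approximates the objective with small coefficients, it simulates the objective on every problem. Otherwise there are problems that gradient ascent on the objective solves and that the family cannot solve efficiently.

Finally, we determine the limits of pass@$k$. For binary rewards it simulates every statistic of $k$ verifier calls, with overhead depending only on $k$. The hierarchy stops exactly at the number of correct answers per task. Optimizing the median reward solves problems that defeat pass@$k$ for every $k$, and GRPO for every polynomial group size.

## 1 Introduction

Reinforcement learning with verifiable rewards draws several samples for each task and transforms their rewards into a policy update. Walder and Karkhanis [1] gave transformations that optimize the pass@$k$, the expected best reward among $k$ samples. On their hardest task set, this gave a much higher pass@1 than optimizing the pass@1 itself.

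There is reason to doubt that this reflects a real difference in power. If a task is solved with probability $p$, then its pass@$k$ gradient is $k(1-p)^{k-1}\nabla p$, so the method only reweights tasks [5, 6]. A failure of pass@1 training might therefore be a defect of one parametrization or optimizer. We ask whether the objective itself determines what can be learned efficiently, when everything else may be redesigned. Success is always measured by the final single-sample reward.

**Related Literature.** Gradient estimators for the expected maximum appear in [1, 2, 3, 4]. Binary reward transformations, including GRPO [9] and MaxRL [10], ascend functions of the per-task success probability [8]. Barakat et al. [6] show that pass@$k$ updates can lower the pass@1, and Qu et al. [7] report that they do not resolve exploration on hard prompts. Poiani et al. [11] determine the sample complexity of max@$k$ as a goal in tabular MDPs, and [12] proves lower bounds governed by base-model coverage. We know of no earlier superpolynomial separation between pass@$k$ objectives that holds for all architectures.

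The closest work concerns statistical queries [13], a standard model of imprecise gradients [16]. Joshi, Misiakiewicz and Srebro [14] showed that, in supervised learning of sparse functions, the loss determines which queries a gradient can make. We adopt their viewpoint. Feldman and Ghazi [15] proved a hierarchy for queries on $k$ independent examples, which collapses when the input distribution is fixed. Our $k$ samples share a task, and our prompt distribution is fixed and known. That groups of samples reveal more about a mixture than single samples is familiar from [24].

Several ingredients are classical. The parity distributions in Theorem 1 come from visual cryptography [17]. The duality between approximation and indistinguishability follows [18, 19], and our degree bounds follow [20, 21]. We also use the query lower bound for parities [22] and Gaussian moment matching [23]. The new step is to turn any such pair of distributions into a problem that unmodified policy gradient solves.

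**Overview and Contributions.** Section 2 gives this construction and proves that the hierarchy is strict (Theorems 1 and 2). Section 3 characterizes when objectives can replace one another (Theorem 3). Section 4 identifies what pass@$k$ can simulate (Theorem 4) and exhibits an objective that it cannot (Theorem 5). The separations are unconditional, and they concern constructed worst-case problems.

**How to Apply these Results.** To show that a new objective adds power, find two populations of tasks that it distinguishes and the old objectives do not. For example, suppose there are two possible answers. In one population exactly one is correct, each equally often. In the other, both or neither are correct, each equally often. Every mixture of the two answers has pass@1 equal to $1/2$ on both populations. The uniform mixture has pass@2 equal to $3/4$ on the first and $1/2$ on the second. Lemmas 2 and 3 turn this gap into an exponential separation, and Theorem 3 shows that such a gap exists whenever a separation does.

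## 2 Binary Rewards

A *task* is a visible prompt $q$ together with a hidden reward function $g$ from samples to a set $\mathcal R$. Here $\mathcal R=\{0,1\}$, but Lemmas 1–3 also cover $\mathcal R=[0,1]$, in which case pass@1 means expected reward. Tasks may share a prompt and differ in $g$, as with hidden unit tests. A *problem* is a distribution over tasks.

The learner knows the distribution of prompts. It also knows, for each prompt, a map from samples to *answers*, and the reward depends only on the answer. It can always abstain, giving the answer $\bot$ with reward zero.

An *aggregator* is a continuous function $u:\mathcal R^n\to[0,1]$. Its objective, for a policy $\pi$, is

$$J_u(\pi)=\mathbb E\,u\big(g(x_1),\dots,g(x_n)\big),\qquad x_1,\dots,x_n\overset{\text{iid}}{\sim}\pi(\cdot\mid q).$$

The maximum of $k$ rewards gives the pass@$k$. By *PKPO at level $k$* we mean stochastic gradient ascent with the estimator of [1, Section 4.3], which uses $n\ge k$ samples:

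$$\widehat\nabla=\binom nk^{-1}\sum_{|I|=k}\ \sum_{i\in I}\Big(\max_{j\in I}g(x_j)-\max_{j\in I\setminus i}g(x_j)\Big)\nabla_\theta\log\pi_\theta(x_i\mid q).\tag{1}$$

It is unbiased because the subtracted term does not depend on $x_i$.

### 2.1 Three Kinds of Learner

All learners below are adaptive, may be randomized, and have unlimited computation. Each ends by returning a policy.

1. An **$n$-call learner** draws fresh tasks and evaluates $g$ on at most $n$ adaptively chosen samples per task. It remembers everything. This covers every reward transformation with group size $n$, and single-rollout PPO with a critic when $n=1$.

2. A **query learner** with tolerance $\tau\in(0,1]$ submits *probes*. A probe is a randomized procedure that reads the prompt, calls $g$, and outputs a number in $[-1,1]$. The learner receives the probe's mean over the problem, with an arbitrary error of at most $\tau$. For a family $\mathcal U$ of aggregators, a **$\mathcal U$-learner** queries only values $J_u(\pi)$, for $u\in\mathcal U$ and arbitrary policies $\pi$.

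3. A **noisy learner** of degree $j$ and signal $\rho$ draws fresh tasks and chooses $n$ samples for each. Besides the prompt and samples, it sees only $G(g(x_1),\dots,g(x_n))+Z$, where $Z$ is a standard Gaussian vector of any dimension. It chooses $G$ using the prompt, samples and history. The coordinates of $G$ are polynomials of degree at most $j$, and $\|G\|_2\le\rho$ on $\{0,1\}^n$.

The third model covers bounded, noisy stochastic gradients from any architecture. The degree is $1$ for the usual leave-one-out baseline and $j$ for PKPO at level $j$. Some imprecision is necessary for a lower bound when $n\ge k$: an exact REINFORCE gradient with linearly independent scores reveals all $n$ rewards.

Queries for values also provide gradients.

**Lemma 1.** *Let $u$ have $n$ arguments. Suppose that the score $\psi=\partial_{\theta_l}\log\pi_\theta$ has mean zero and second moment at most $F^2$ on every prompt. Then two queries to $J_u$ with tolerance $\tau$ determine the policy gradient $\mathbb E[u\sum_i\psi(x_i)]$ to within $4n^2F\sqrt\tau$.*

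See Appendix A.1 for a proof. Lower bounds for $\mathcal U$-learners therefore apply to training with gradient errors of this size. They allow any architecture, optimizer, schedule of objectives in $\mathcal U$, and entropy or KL penalty.

### 2.2 From Two Distributions to a Learning Problem

Let $z\in\mathcal R^m$ list the rewards of $m$ answers, and put $z_\bot=0$. For $\lambda\ge0$ with $\sum_a\lambda_a\le1$, define

$$u_\lambda(z)=\mathbb E\,u(z_{a_1},\dots,z_{a_n}),$$

where each $a_i$ independently equals $a$ with probability $\lambda_a$, and $\bot$ otherwise. Write $\bar u$ for the case $\lambda=(1/m,\dots,1/m)$.

Fix distributions $\mu_+$ and $\mu_-$ on $\mathcal R^m$ that are invariant under permuting coordinates. The *contrast* of a function $\varphi$ is

$$\Gamma(\varphi)=\mathbb E_{\mu_+}\varphi-\mathbb E_{\mu_-}\varphi .$$

Throughout, $d$ is even and $\alpha\in(0,1/2)$. Fix integers $1\le r\le d/2$ and $L\ge1$. Samples are vectors $x\in\mathbb R^d$, and $b(x)\in\mathbb F_2^d$ indicates their negative coordinates. Cut the real line into cells of width $\pi/(mL)$, starting at $-\pi/2$, and label the cells cyclically by $1,\dots,m$. Let $a(t)$ be the label of $t$ if $\cos t>0$, and $\bot$ otherwise.

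Each secret $s\in\{\pm1\}^d$ defines a problem with two kinds of task.

- With probability $1-\alpha$, draw a **target task**. The prompt is a uniform matrix $A\in\mathbb F_2^{r\times d}$. The answer is $Ab(x)$. Its reward is one if it equals $Ab(s)$, and zero otherwise.
- With probability $\alpha$, draw a **side task**. The prompt is a uniform pair $(i,c)\in\{1,\dots,d\}\times[0,2\pi)$, and the answer is $a(x_i-c)$. The hidden rewards $z$ are drawn from $\mu_+$ with probability $(1+s_i\sin c)/2$, and from $\mu_-$ otherwise.

A target task checks a candidate parity function on $r$ test inputs. In a side task, the random shift $c$ makes the contribution common to $\mu_+$ and $\mu_-$ constant for a Gaussian policy. What remains is an exact sinusoid that points toward $s$.

**Lemma 2 (Ascent).** *Let $v$ be an aggregator of $n$ rewards, nondecreasing in each, with $\Gamma(\bar v)\ge\Delta>0$. Set*

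$$\sigma=\frac{\alpha\Delta}{32nd},\quad L=\Big\lceil\frac{\pi}{\sigma^2}\Big\rceil,\quad\gamma=\frac{\alpha\Delta}{16d},\quad\eta=\frac{\sigma}{8\sqrt n},\quad S=\Big\lceil\frac2{\eta\gamma}\Big\rceil .$$

*Run gradient ascent on $J_v$ for the policy $\mathcal N(\theta,\sigma^2I)$, starting at $\theta=0$ with step size $\eta$. Allow an error of $\gamma/2$ in each gradient coordinate. For every $s$, the policy after $S$ steps solves each target task with probability at least $1-\alpha$. In particular, its pass@1 is at least $1-2\alpha$.*

*Proof.* **Side tasks.** Let $Z$ be standard normal, and let $\lambda(t)$ list the probabilities that $a(t+\sigma Z)$ equals $1,\dots,m$. Put $C(t)=\Gamma(v_{\lambda(t)})$, and let $M(t)$ be the mean of $v_{\lambda(t)}$ under $(\mu_++\mu_-)/2$. Given the prompt $(i,c)$, the objective is

$$M(\theta_i-c)+\tfrac12s_i\sin(c)\,C(\theta_i-c).$$

Both $M$ and $C$ are $2\pi$-periodic, so the first term averages over $c$ to a constant. The reflection $t\mapsto-t$ reverses the labels, so permutation invariance makes $C$ even. Substitute $t=\theta_i-c$ and expand $\sin c=\sin\theta_i\cos t-\cos\theta_i\sin t$. The objective on side tasks becomes

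$$\text{const}+\frac{\kappa}{2d}\sum_{i=1}^ds_i\sin\theta_i,\qquad\kappa=\frac1{2\pi}\int_{-\pi}^{\pi}C(t)\cos t\,dt.\tag{2}$$

**The size of $\kappa$.** Compare $a(t+\sigma Z)$ with an ideal answer that is uniform on $\{1,\dots,m\}$ if $\cos t>0$ and is $\bot$ otherwise. The ideal answer would give $\kappa=\Gamma(\bar v)/\pi$. The total variation distance between the two answers has two sources.

First, $\cos t$ and $\cos(t+\sigma Z)$ may differ in sign. Averaged over $t$, this has probability at most $\sigma/\pi$.

Second, the label of $t+\sigma Z$ may not be uniform. Shifting by a uniformly random number of cells in $\{0,\dots,m-1\}$ makes it uniform. Each shift is at most $\pi/L\le\sigma^2$, and so moves the Gaussian by at most $\sigma/2$ in total variation.

The average distance is thus below $\sigma$. Changing the law of an answer by $\epsilon$ changes its contrast by at most $2n\epsilon$. Hence $\kappa\ge\Delta/\pi-2n\sigma\ge\Delta/4$.

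**Target tasks.** Put $t_i=s_i\theta_i$. The bits of $e=b(x)+b(s)$ are independent, with $\mathbb E(-1)^{e_i}=2\Phi(t_i/\sigma)-1$, where $\Phi$ is the normal distribution function. Therefore

$$\mathbb P[Ae=0]=2^{-r}\sum_{w\in\mathbb F_2^r}\ \prod_{i:(A^\top w)_i=1}\big(2\Phi(t_i/\sigma)-1\big).$$

When all $t_i\ge0$, every partial derivative of this expression is nonnegative. The objective on this task is a nondecreasing function of the success probability, so its partial derivatives in the $t_i$ are nonnegative too.

**The iteration.** Suppose all $t_i\ge0$. By (2), each coordinate with $t_i\le\pi/3$ has $\partial J_v/\partial t_i\ge\alpha\kappa/(4d)\ge\gamma$, and so increases by at least $\eta\gamma/2$.

The policy gradient formula gives $|\partial J_v/\partial t_i|\le\sqrt n/\sigma$. No step therefore moves a coordinate by more than $1/4<\pi/12$, and a coordinate above $\pi/3$ stays above $\pi/4$. By induction all $t_i$ remain nonnegative, and all are at least $\pi/4$ after $S$ steps. Chebyshev's inequality then gives $\mathbb P[b(x)\ne b(s)]\le2d\sigma^2\le\alpha$. ∎

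Sampled gradients meet the hypothesis of Lemma 2. Suppose a per-task estimator has bias at most $\gamma/4$ and second moment at most $V$ in each coordinate. By Chebyshev's inequality and a union bound, batches of

$$B=\big\lceil16VdS/(\alpha\gamma^2)\big\rceil\tag{3}$$

tasks are accurate enough in all $S$ steps, with probability at least $1-\alpha$.

The estimator $v\sum_i\nabla\log\pi_\theta(x_i)$ has $V=n/\sigma^2$. In (1), each subset gives a nonzero weight to at most one score, and that weight is at most one. Jensen's inequality then gives $V=k/\sigma^2$ for every group size.

In all lower bounds, $s$ is uniform, expectations include $s$, and the learner may know the rest of the construction.

**Lemma 3 (Hardness).**

(a) *Suppose a learner processes $T$ fresh tasks, calling $g$ at most $n$ times on each and retaining a record of each. Suppose that, for every history and side prompt, the laws of the record under $\mu_+$ and $\mu_-$ are within $\beta$ in total variation. Then the probability of ever solving a target task, and the expected final pass@1 on target tasks, are both at most*

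$$T\beta+(Tn+1)2^{1-r}.$$

(b) *Suppose a query learner makes $T$ queries with tolerance $\tau$. Suppose that, on every side prompt, the means of each probe under $\mu_+$ and $\mu_-$ differ by at most $\tau$. Then there are valid responses for which its expected final pass@1 on target tasks is at most*

$$2^{-r}+2^{-d}+T\tau^{-2}2^{r-d}.$$

*Proof.* A sample chosen independently of $s$ solves the target task $A$ with probability at most $2^{-\operatorname{rank}A}$. For uniform $e\in\mathbb F_2^d$,

$$\mathbb E\,2^{-\operatorname{rank}A}=\mathbb P[Ae=0]\le2^{-r}+2^{-d}.\tag{4}$$

(a) Consider a null run, in which side tasks use $(\mu_++\mu_-)/2$ and target tasks reject everything. This run is independent of $s$. Couple it to the real run, one task at a time.

A side task breaks the coupling with probability at most $\beta$. A target task breaks it only if the null run submits a correct answer. Apply (4) to each of its at most $Tn$ calls, and to one further call that evaluates the final policy.

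(b) Now let null side tasks use the same mixture, and let a null target task accept one uniform answer $y\in\mathbb F_2^r$, independent of $A$. Write $\varphi(A,y)$ for a probe's mean output on that task, and expand

$$\varphi(A,y)=\sum_w\varphi_w(A)(-1)^{w^\top y}.$$

The real and null means on target tasks differ by

$$\epsilon_s=\sum_{w\ne0}\mathbb E_A\big[\varphi_w(A)(-1)^{w^\top Ab(s)}\big].$$

For fixed $w\neq0$, the functions $A\mapsto(-1)^{w^\top Ab(s)}$ are orthonormal as $s$ varies. The inequalities of Cauchy–Schwarz and Bessel, followed by Parseval's identity, give

$$\sum_s\epsilon_s^2\le2^r\sum_w\mathbb E\,\varphi_w(A)^2\le2^r .$$

On side tasks the real and null means differ by at most $\tau/2$. The null mean is therefore a valid response for all but a fraction $\tau^{-2}2^{r-d}$ of the secrets.

Give that response whenever it is valid. Except with probability $T\tau^{-2}2^{r-d}$, the run equals the null run, whose output is independent of $s$. Now apply (4). ∎

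### 2.3 Each Level is Exponentially Stronger than the Last

**Theorem 1.** *For every $k\ge2$ there are $2^d$ problems, with binary rewards and at most $k$ correct answers per task, such that the following hold.*

1. *PKPO at level $k$, with a Gaussian policy and any group size $n\ge k$, reaches pass@1 at least $1-2\alpha$ on each problem. It succeeds with probability at least $1-\alpha$ and uses $(2^kd/\alpha)^{O(1)}$ tasks.*
2. *Every $(k-1)$-call learner that uses $T\ge1$ tasks has expected pass@1 at most $\alpha+2kT2^{-d/2}$.*
3. *Every query learner that submits $T\ge1$ probes of at most $k-1$ calls has, for some valid responses, expected pass@1 at most*
$$\alpha+3T\tau^{-2}2^{-d/2}.\tag{5}$$
*This includes all learners that query the pass@$j$ for $j<k$.*

*Proof.* Take $m=k$ and $r=d/2$. Let $\mu_+$ be uniform on the vectors of odd weight in $\{0,1\}^k$, and $\mu_-$ on those of even weight. Any $k-1$ coordinates are uniform under both. A procedure making $k-1$ adaptive calls thus has the same output law under both, and Lemma 3 gives parts 2 and 3.

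For the maximum $v$ of $k$ rewards, $1-\bar v(z)=\mathbb E\prod_{j=1}^k(1-z_{a_j})$. A product has zero contrast unless the $a_j$ are distinct, which has probability $k!/k^k$. In that case it indicates $z=0$, an event of probability $2^{1-k}$ under $\mu_-$ and zero under $\mu_+$. Hence

$$\Gamma(\bar v)=2^{1-k}k!/k^k\ge(2e)^{-k}.$$

Lemma 2 and (3) give part 1. ∎

By Lemma 3(a), a learner in part 2 that uses polynomially many tasks will, with high probability, never solve a single target task.

The query separation does not depend on successes being rare. With $r=1$, the initial policy solves every target task with probability at least $1/2$. Efficient query learners with fewer than $k$ calls then stay at $1/2+o(1)$ on target tasks, while PKPO still reaches $1-\alpha$. Thus the advantage can come from the dependence among a task's rewards, even when exploration is easy.

The reward function can also be made a function of the prompt. Give each side prompt a uniform serial number out of $M$, and generate $z$ from a random seed fixed in advance for that number. Until a number repeats, the sampled tasks have the same law as before. On average over the seeds, statements about $T$ sampled tasks therefore change by at most $T^2/M$.

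### 2.4 Large $k$ and Noisy Gradients

An exponentially small contrast is unavoidable between adjacent levels, because $(1-p)^k$ is within $2^{1-2k}$ of a polynomial of degree $k-1$ on $[0,1]$. A wider gap between the levels allows a constant contrast.

**Lemma 4.** *Let $v$ be an aggregator of $n$ binary rewards, and let $h(p)$ be its mean on independent Bernoulli$(p)$ rewards. Suppose no polynomial of degree at most $D$ is within $1/8$ of $h$ on a closed interval $I\subseteq[0,1]$. Then there are distributions $\nu_\pm$ on $I$ with the same first $D$ moments and the following property. If $\mu_\pm$ draws $p\sim\nu_\pm$ and then $m=8n^2$ independent Bernoulli$(p)$ coordinates, then $\Gamma(\bar v)\ge1/8$.*

*Proof.* The Hahn–Banach and Riesz theorems give a signed measure on $I$ of total variation one that annihilates these polynomials and integrates $h$ to at least $1/8$. It annihilates constants, so it equals $(\nu_+-\nu_-)/2$ for two probability distributions. Their means of $h$ differ by at least $1/4$.

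Among $n$ uniform draws from $m$ answers, a repetition has probability at most $n^2/(2m)=1/16$. Hence $|\mathbb E[\bar v\mid p]-h(p)|\le1/16$, and the claim follows. ∎

Because the moments agree, any $D$ coordinates have the same law under $\mu_+$ and $\mu_-$.

**Theorem 2.** *Let $k\ge4$ and $D=\lfloor\sqrt k/2\rfloor$. There are $2^d$ problems with binary rewards such that the following hold.*

1. *PKPO at level $k$ succeeds as in Theorem 1 using $(kd/\alpha)^{O(1)}$ tasks. As a noisy learner of signal $\rho$ and group size $n$, it succeeds using $\big(nd(1+\rho^{-1})/\alpha\big)^{O(1)}$ tasks.*
2. *Parts 2 and 3 of Theorem 1 hold with $D$ calls in place of $k-1$, and so apply to the pass@$j$ for $j\le D$.*
3. *Put $\ell=\max(d,\lceil11\rho^2\rceil)$ and suppose $j\ell\le D$. Every noisy learner of degree $j$ and signal $\rho$, using $T\ge1$ tasks and $n$ samples per task, has expected pass@1 at most $\alpha+5nT2^{-d/2}$.*

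See Appendix A.2 for a proof. For example, take $\rho=1$, $d\ge12$ and $n=k=4d^2$. PKPO succeeds in polynomial time. Pass@1 training with the same group size and signal needs exponentially many tasks, for every architecture and batch size. No adversarial error is involved.

## 3 Continuous Rewards

We now allow either $\mathcal R=\{0,1\}$ or $\mathcal R=[0,1]$, and compare arbitrary objectives.

### 3.1 A Dichotomy

Let $v$ be a nondecreasing aggregator of $n$ rewards, and let $\mathcal U$ be any family of aggregators. For $\epsilon\in(0,1)$, put $m=\lceil n^2/\epsilon\rceil$ and define the *weight*

$$W_\epsilon(v,\mathcal U)=\inf\Big\{\sum_{j\ge1}|c_j|\ :\ \sup_{z\in\mathcal R^m}\Big|\bar v(z)-c_0-\sum_{j\ge1}c_j\,(u_j)_{\lambda_j}(z)\Big|\le\epsilon\Big\}.$$

The infimum runs over finite sums with $u_j\in\mathcal U$, and is infinite if there are none. The weight refers to no problem, architecture or algorithm.

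**Theorem 3.** *Let $W\ge1$.*

1. *Suppose $W_\epsilon(v,\mathcal U)<W$. On every problem and for every policy $\pi$, a $\mathcal U$-learner can estimate $J_v(\pi)$ to within $4\epsilon$ with probability $1-\delta$. It uses $O(W^2\epsilon^{-2}\log(2/\delta))$ queries of tolerance $\epsilon/W$.*
2. *Suppose $W_\epsilon(v,\mathcal U)>W$. There are $2^d$ problems on which gradient ascent on $J_v$, with a Gaussian policy, reaches expected reward at least $1-2\alpha$. It uses $P=(nd/(\alpha\epsilon))^{O(1)}$ queries to $J_v$ of tolerance $1/P$, or $P$ sampled tasks with failure probability $\alpha$. Every $\mathcal U$-learner with tolerance $\tau\ge1/W$ obeys the bound (5) on these problems.*

*Proof.* **Part 1.** Let $\omega$ be a random seed such that, for every prompt, $x_1(q,\omega),\dots,x_m(q,\omega)$ are independent samples from $\pi(\cdot\mid q)$. Let $z$ list their rewards. Bounding the probability of a repeated index gives $|J_v(\pi)-\mathbb E\bar v(z)|\le n^2/(2m)\le\epsilon$.

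Let $\pi_{\omega,\lambda}$ be the policy that outputs $x_a(q,\omega)$ with probability $\lambda_a$ and otherwise abstains. Then

$$\mathbb E_\omega J_u(\pi_{\omega,\lambda})=\mathbb E\,u_\lambda(z).$$

Fix an approximation with $C=\sum_{j\ge1}|c_j|\le W$. If $C=0$, return $c_0$. Otherwise draw $j$ with probability $|c_j|/C$, draw $\omega$, query $J_{u_j}(\pi_{\omega,\lambda_j})$, and multiply the response by $C\operatorname{sign}(c_j)$. Average independent repetitions and add $c_0$.

Approximation and tolerance each contribute a further error of at most $\epsilon$. By Hoeffding's inequality, so does averaging, with probability $1-\delta$.

**Part 2.** The combinations with $\sum_{j\ge1}|c_j|\le W$ form a convex set $K$ of continuous functions on the compact set $\mathcal R^m$. This set misses the open ball of radius $\epsilon$ around $\bar v$. By the Hahn–Banach and Riesz theorems, some signed measure $\nu$ of total variation one satisfies

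$$\int\bar v\,d\nu\ge\epsilon+\sup_{\varphi\in K}\int\varphi\,d\nu .$$

Since $K$ contains all constants, $\nu=(\mu_+-\mu_-)/2$ for probability distributions $\mu_\pm$. Consequently

$$1\ge\Gamma(\bar v)\ge2\epsilon+W\sup_{u\in\mathcal U,\ \lambda}|\Gamma(u_\lambda)| .$$

Randomly permuting the coordinates makes $\mu_\pm$ permutation invariant. This preserves $\Gamma(\bar v)$ and does not increase the supremum.

Build the problems of Section 2.2 with $r=d/2$ and $\Delta=2\epsilon$. Lemma 2, together with Lemma 1 or (3), gives the upper bound. On a side prompt, any policy induces some answer probabilities $\lambda$. The means of a query to $J_u$ under $\mu_\pm$ thus differ by $|\Gamma(u_\lambda)|\le1/W\le\tau$, and Lemma 3(b) gives the lower bound. ∎

### 3.2 When One Objective Can Replace Another

Let $v$ and $\mathcal U$ depend on a size parameter $d$, with $n$ polynomial in $d$. Call a query learner *efficient* if $T$ and $1/\tau$ are polynomial in $d$. Say that $\mathcal U$ *can replace* $v$ if, for each efficient $\{v\}$-learner, some efficient $\mathcal U$-learner guarantees the same expected reward up to $o(1)$, uniformly over problems.

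**Corollary 1.** *$\mathcal U$ can replace $v$ if and only if, for every $a>0$, the weight $W_{d^{-a}}(v,\mathcal U)$ is eventually bounded by a polynomial in $d$.*

*Proof.* If the condition holds, answer each query using part 1, with $4\epsilon\le\tau$ and $\delta=1/(dT)$.

If it fails, then for some $a$ the weight exceeds a superpolynomial function along a subsequence. Apply part 2 along that subsequence, in dimension $2d$ with $\alpha=0.1$. An efficient $\{v\}$-learner obtains $0.8$, while every efficient $\mathcal U$-learner obtains at most $0.1+o(1)$ on some problem. ∎

With continuous rewards, taking maxima and transforming rewards one at a time are incomparable. Theorem 1 separates max@2 from all pointwise transformations. For the converse, take $m=1$, let $\mu_+$ be uniform on $\{0,1\}$, and let $\mu_-$ be concentrated at $1/2$. For every order statistic $u$, the function $u_\lambda$ is linear in $z$ and so has zero contrast. The aggregator $v(g)=g^2$ has contrast $1/4$, and Lemmas 2 and 3 apply.

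## 4 The Limits of Pass@$k$

We return to binary rewards.

### 4.1 Completeness and Collapse

**Theorem 4.** *Consider a probe that makes at most $n$ adaptive calls. Suppose that either*

- *$n\le k$, in which case put $W=33^k$, or*
- *every task has at most $k$ correct answers, in which case put $W=(33n)^k$.*

*Then the mean of the probe can be estimated to within $3\epsilon$, with probability $1-\delta$, from $O(W^2\epsilon^{-2}\log(2/\delta))$ pass@$k$ queries of tolerance $\epsilon/W$.*

*Proof.* Fix the prompt and the probe's random seed. We may assume that the probe never tests an answer twice. It is then a decision tree $\psi$ of depth at most $n$ in the rewards $z_a$ of distinct answers.

Splitting at the root gives $\psi=\psi_0+z_a(\psi_1-\psi_0)$. By induction, the coefficients of degree $j$ in the multilinear expansion of $\psi$ have absolute values summing to at most $\binom nj2^j$. Under either hypothesis, monomials of degree above $k$ are absent or vanish. The remaining coefficients have total absolute value at most $3^k$ in the first case and $(3n)^k$ in the second.

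For $1\le|Q|\le k$, inclusion–exclusion gives

$$\prod_{a\in Q}z_a=\sum_{\emptyset\ne Q'\subseteq Q}(-1)^{|Q'|+1}\max_{a\in Q'}z_a .$$

List $Q'$ as $a_1,\dots,a_k$, with repetitions if needed, and put $y_i=1-z_{a_i}$. The polarization identity reads

$$\prod_{i=1}^ky_i=\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}e_I\Big(\frac1{|I|}\sum_{i\in I}y_i\Big)^k,\qquad e_I=\frac{(-1)^{k-|I|}|I|^k}{k!}.$$

Here $\sum_Ie_I=1$ and $\sum_I|e_I|\le(2e)^k$. Thus $\max_{a\in Q'}z_a=1-\prod_iy_i$ is the combination, with coefficients $e_I$, of the pass@$k$ values of the policies that are uniform on the lists $(a_i)_{i\in I}$.

Since $12e<33$, the difference $\psi(z)-\psi(0)$ is a combination of per-task pass@$k$ values with total absolute coefficient at most $W$. The coefficients and policies depend only on the prompt and the seed.

Extend the seed so that, on each prompt, it selects a term with probability equal to its absolute coefficient divided by $W$, and otherwise selects nothing. Let $\pi^\pm$ follow the selected policy if its coefficient has sign $\pm$, and abstain otherwise. Then

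$$\mathbb E\,\psi(z)=\mathbb E\,\psi(0)+W\,\mathbb E_{\text{seed}}\big[\text{pass@}k(\pi^+)-\text{pass@}k(\pi^-)\big].$$

The first term is determined by the known prompt distribution. Estimate the second by averaging over seeds. Tolerance contributes $2\epsilon$, and Hoeffding's inequality bounds the sampling error by $\epsilon$. ∎

For fixed $k$, querying the pass@$k$ is therefore polynomially equivalent to querying arbitrary statistics of $k$ verifier calls. Theorems 1 and 4 together locate the top of the hierarchy.

**Corollary 2.** *Fix $k\ge2$, and consider tasks with at most $c$ correct answers. Then pass@$(k-1)$ can replace pass@$k$ if and only if $c<k$.*

When each task has one correct final answer, pass@1 queries simulate every probe with polynomially many calls. A superpolynomial advantage over all architectures thus requires, in the query model, a verifier that accepts several answers not known to be equivalent. Verifiers for programs and proofs are of this kind.

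### 4.2 An Objective Beyond Every Pass@$k$

The superpolynomial overhead in Theorem 4 cannot be removed, even if all levels are available. Appendix A.3 derives the aggregator whose gradient is, up to a constant factor, the expected on-policy GRPO update.

**Theorem 5.** *Let $n\ge625$ be odd and $N\ge2$. Let $\mathcal U$ consist of the pass@$k$ for all $k\ge1$ and the GRPO objectives of all group sizes up to $N$. There are $2^d$ problems with binary rewards such that the following hold.*

1. *Stochastic gradient ascent on the expected median of $n$ rewards reaches pass@1 at least $1-2\alpha$, with probability at least $1-\alpha$, using $(nd/\alpha)^{O(1)}$ tasks.*
2. *Every $\mathcal U$-learner with tolerance $\tau\ge2\sqrt N\,4^{-\lfloor\sqrt n/25\rfloor}$ obeys the bound (5).*

See Appendix A.3 for a proof. For $n$ of order $d^2$ and polynomial $N$, the separation is exponential in $d$. It also covers MaxRL [10], whose objective is a harmonic combination of pass@$k$ objectives.

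## 5 Conclusions and Outlook

The choice of training objective changes which reinforcement learning problems can be solved efficiently. Each level of pass@$k$ solves problems that no architecture or optimizer can solve efficiently from the lower levels, even when only the final pass@1 matters. More generally, the relative power of objectives in the query model is determined by the weight $W_\epsilon$.

These results do not establish the cause of the empirical gains in [1]. Our separating problems are constructed, and our sampling lower bounds assume fresh tasks, since repeated visits to a task accumulate verifier calls. Our simulations count queries and may use unusual policies. It remains open whether natural task distributions contain the dependence that our examples exploit, and where the best overhead in the first case of Theorem 4 lies between $2^{\Omega(\sqrt k)}$ and $2^{O(k)}$.

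## A Additional Theoretical Statements and Proofs

### A.1 Proof of Lemma 1

Rescale so that $F=1$, and put $\Lambda=1/(2\sqrt\tau)$. Clip $\psi$ to $[-\Lambda,\Lambda]$ and subtract its mean on each prompt to obtain $\tilde\psi$. On each prompt,

$$|\tilde\psi|\le2\Lambda,\qquad\mathbb E|\tilde\psi|\le1,\qquad\mathbb E|\psi-\tilde\psi|\le2\,\mathbb E(|\psi|-\Lambda)_+\le\frac1{2\Lambda}=\sqrt\tau .$$

Thus $\pi_t=(1+t\tilde\psi)\pi_\theta$ is a policy for $0\le t\le\sqrt\tau$.

The derivative of $J_u(\pi_t)$ at zero is $\mathbb E[u\sum_i\tilde\psi(x_i)]$, which is within $n\sqrt\tau$ of the desired value. Its second derivative is a sum of $n(n-1)$ terms, each at most one in absolute value.

Query $t=0$ and $t=\sqrt\tau$, and form the difference quotient. The total error is at most $(n+n^2/2+2)\sqrt\tau\le4n^2\sqrt\tau$. ∎

### A.2 Proof of Theorem 2

**The distributions.** Suppose a polynomial $P$ of degree at most $D$ were within $1/8$ of $1-(1-p)^k$ on $[0,1]$. Markov's inequality for polynomials would give

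$$\max|P'|\le2D^2\max|P-\tfrac12|\le5k/16 .$$

This contradicts $P(1/k)-P(0)\ge1-e^{-1}-1/4>5/16$. Lemma 4 therefore supplies $\mu_\pm$ with equal marginals on any $D$ coordinates, and with $\Delta=1/8$. Take $r=d/2$. Lemmas 2 and 3, with (3), give part 2 and the first claim of part 1.

**Noisy PKPO.** Put $V=k/\sigma^2$ and $\Lambda=4\sqrt{Vnd}/(\sigma\gamma)$. Let $G=(\rho/\Lambda)\widehat\nabla$ if all $n$ scores have norm at most $\Lambda$, and let $G=0$ otherwise. This choice does not depend on the rewards. The weights in (1) are nonnegative and sum to at most one, so $\|G\|_2\le\rho$.

The second case has probability at most $nd/(\sigma\Lambda)^2$. By Cauchy–Schwarz, each coordinate of $(\Lambda/\rho)(G+Z)$ has bias at most $\sqrt{Vnd}/(\sigma\Lambda)=\gamma/4$. Its second moment is at most $V+\Lambda^2/\rho^2$. Now apply (3).

**Part 3.** Fix the history, a side prompt and the samples. Then $G$ is a polynomial of degree at most $j$ in $z$. Write $G_\pm$ for its value under $\mu_\pm$. Since $j\ell\le D$, the moments of $G_+$ and $G_-$ agree up to order $\ell$.

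The density of $G_\pm+Z$ relative to that of $Z$ is

$$f_\pm(y)=\mathbb E\exp\big(\langle G_\pm,y\rangle-\|G_\pm\|^2/2\big).$$

For fixed vectors $a$ and $b$, we have $\mathbb E\exp(\langle a+b,Z\rangle-\|a\|^2/2-\|b\|^2/2)=e^{\langle a,b\rangle}$. Expanding this exponential gives

$$\mathbb E\big(f_+(Z)-f_-(Z)\big)^2=\sum_{i\ge0}\frac{\|\mathbb EG_+^{\otimes i}-\mathbb EG_-^{\otimes i}\|^2}{i!}\le4\sum_{i>\ell}\frac{\rho^{2i}}{i!}\le4\sum_{i>\ell}4^{-i}.$$

The last step uses $i!\ge(i/e)^i$ and $\ell\ge4e\rho^2$. The total variation distance is at most half the square root of this quantity, and so is at most $2^{-\ell}\le2^{-d}$. Lemma 3(a) with $\beta=2^{-d}$ completes the proof. ∎

### A.3 Proof of Theorem 5

**The GRPO objective.** With group size $N$, GRPO averages the scores weighted by the standardized rewards. The weights are zero if all rewards agree. Put $\omega(c)=\sqrt{c/(N-c)}$.

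If $c$ of the other $N-1$ samples are correct, a correct sample has weight $\omega(N-1-c)$ and an incorrect one has weight $-\omega(c)$. The mean update on a task with success probability $p$ is therefore

$$\mathbb E\big[\omega(c)+\omega(N-1-c)\big]\,\nabla p,\qquad c\sim\operatorname{Bin}(N-1,p).$$

This equals four times the gradient of the objective for the aggregator $u$ given, as a function of the number of successes, by

$$u(0)=0,\qquad u(c+1)-u(c)=\frac{\omega(c)+\omega(N-1-c)}{4N}.\tag{6}$$

It takes values in $[0,1]$, since $u(N)\le\frac12\int_0^1\sqrt{y/(1-y)}\,dy=\pi/4$.

**A norm.** Let $\varphi$ be a function on $\{0,\dots,M\}$. Take nonnegative integers with $c_0+\sum_ac_a\le M$, and independent Bernoulli$(p)$ variables $z_a$. Then $\mathbb E\,\varphi(c_0+\sum_ac_az_a)$ is a polynomial in $p$. Let $\|\varphi\|$ be the supremum of its modulus over all these choices and all complex $p$ with $|p-\frac12|\le\frac12$. On this disc, $|p|\le1$ and $|1-p|\le1$.

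**Lemma 5.** *The pass@$k$ aggregator has norm at most $2$. The aggregator (6) has norm at most $2\sqrt N$.*

*Proof.* We use four properties.

1. For $y\in[0,1]$, the function $c\mapsto y^c$ has norm at most one. Indeed, each factor $1-p+py^{c_a}$ is a convex combination of $1$ and $1-p$.
2. The reflection $c\mapsto M-c$ preserves the norm, because it exchanges $p$ and $1-p$.
3. We have $\|c\,\varphi(c)\|\le M\|\varphi\|$. To see this, expand $c=c_0+\sum_ac_az_a$ and condition on $z_a=1$ in the term containing $z_a$.
4. The partial sums $\sum_{c'<c}\varphi(c')$, defined for $c\le M+1$, have norm at most $(M+1)\|\varphi\|$. At $c=c_0+\sum_ac_az_a$ they equal
$$\sum_{i<c_0}\varphi(i)+\sum_az_a\sum_{i<c_a}\varphi\Big(c_0+i+\sum_{a'<a}c_{a'}z_{a'}\Big),$$
and each of these at most $M+1$ terms has mean of modulus at most $\|\varphi\|$.

The pass@$k$ aggregator is $1-0^c$, with $0^0=1$, so the first claim follows from property 1.

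For the second, take $M=N-1$. The substitution $y=\sqrt{t(N+t)}$ shows that

$$\omega(c)=\frac1\pi\int_0^\infty\Big(\frac c{c+t}+\frac c{N-c+t}\Big)\frac{dt}{\sqrt{t(N+t)}} .$$

Since $1/(c+t)=\int_0^1y^{c+t-1}dy$, property 1 gives $\|1/(c+t)\|\le1/t$. Using $c/(c+t)=1-t/(c+t)$ and properties 2 and 3, we obtain

$$\Big\|\frac c{c+t}\Big\|\le\min\Big(2,\frac Nt\Big)\le\frac{N+2}{1+t},\qquad\Big\|\frac c{N-c+t}\Big\|\le\frac N{1+t}.$$

As $\int_0^\infty\frac{dt}{(1+t)\sqrt t}=\pi$, it follows that $\|\omega\|\le(2N+2)/\sqrt N\le4\sqrt N$. Properties 2 and 4, applied to (6), give $\|u\|\le2\sqrt N$. ∎

**The median has large contrast.** Put $D=\lfloor\sqrt n/25\rfloor$ and $h(p)=\mathbb P[\operatorname{Bin}(n,p)>n/2]$. By Hoeffding's inequality, $h$ increases by at least $1-2e^{-2}$ between $\frac12-n^{-1/2}$ and $\frac12+n^{-1/2}$.

Suppose a polynomial $P$ of degree at most $D$ were within $1/8$ of $h$ on $I=[\frac38,\frac58]$. Then $P'(p)>0.23\sqrt n$ at some point with $|p-\frac12|\le\frac1{25}$. At such a point, Bernstein's inequality for polynomials gives

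$$|P'(p)|\le\frac{D\,\max_I|P-\frac12|}{\sqrt{1/64-(p-\frac12)^2}}\le5.5D\le0.22\sqrt n,$$

a contradiction. Take $\nu_\pm$ and $\mu_\pm$ from Lemma 4, and set $r=d/2$. Lemma 2 with $\Delta=1/8$, together with (3), proves part 1.

**The family $\mathcal U$ has small contrast.** For $u\in\mathcal U$ and any $\lambda$, let $H(p)=\mathbb E[u_\lambda(z)\mid p]$. Condition on the sampled answers, and let $c_a$ be the multiplicity of answer $a$. The number of successes is then $\sum_ac_az_a$. By Lemma 5, $|H|\le2\sqrt N$ on the disc $|p-\frac12|\le\frac12$.

Cauchy's estimate bounds the coefficient of $(p-\frac12)^i$ in $H$ by $2\sqrt N\,2^i$. On $I$, the terms of degree above $D$ therefore sum to at most $2\sqrt N\,4^{-D}/3$ in absolute value. The other terms have equal means under $\nu_+$ and $\nu_-$. Hence $|\Gamma(u_\lambda)|\le2\sqrt N\,4^{-D}\le\tau$, and Lemma 3(b) proves part 2. ∎
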